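# On drift identification from unordered observations of a diffusion: the critical dimension is four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which coefficients of an ergodic stochastic differential equation on the $d$-dimensional torus can be identified from equidistant observations of one path when their order is unknown. The stationary Fokker-Planck equation leaves a circulating part of the drift undetermined, but dependent data contain more than the stationary density. We prove that for $d\le3$ no method can recover this part. For a given diffusion matrix, two drifts with the same stationary density yield mutually contiguous laws of the unordered sample, for arbitrary sample sizes and sampling frequencies. The same holds for the continuous occupation measure. For $d\ge4$ and high-frequency data, a periodogram estimator identifies the circulating part up to a pointwise sign. Such data identify the diffusion matrix in every dimension. The proof of contiguity rearranges the path at its self-intersections.

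## 1. Introduction

Consider the stationary solution of a stochastic differential equation
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t \tag{1}$$
on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The coefficients are smooth, $\sigma(x)$ is an invertible matrix, and $A=\sigma\sigma^\top$. One path is observed at $n$ times with spacing $\Delta$, and we put $T=n\Delta$. The positions $Y_1,\dots,Y_n$ are recorded but their order is not. The data are thus the empirical measure
$$\Phi_n=\frac1n\sum_{l=1}^n\delta_{Y_l}.$$
Each $Y_l$ has the smooth positive density $u$ which solves the stationary Fokker-Planck equation
$$\operatorname{div}(uv)=0,\qquad v:=\mu-\frac{\operatorname{div}(Au)}{2u}. \tag{2}$$
We call $v$ the *circulation*. It vanishes exactly for reversible processes. A model can equivalently be specified by a triple $(u,A,v)$ with $\operatorname{div}(uv)=0$.

Dunker and Hohage [7] estimate $\mu$ from $\Phi_n$ by regularized inversion of the operator $F(\mu)=u$. Their analysis treats the $Y_l$ as independent, and they propose to apply it to a single path if $\Delta$ is large or the order is unavailable. However, $F$ does not see $v$, and the law of $\Phi_n$ for a single path depends on more than $u$. This raises the question whether the circulation is lost by the method or by the data. The answer depends on the dimension.

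1. If $d\le3$, two models with the same $u$ and $A$ cannot be distinguished consistently. The laws of $\Phi_n$ are mutually contiguous, with no condition on $n$ and $\Delta$ (Theorem 5).
2. If $\Delta\to0$ and $T\to\infty$, the data identify $u$ and $A$ in every dimension. For $d\ge4$ they also identify $vv^\top$ (Theorem 7 and Corollary 8).

The global sign of $v$ is never identifiable, since $v\mapsto-v$ is time reversal.

The threshold can be guessed from the Gaussian limit of $\sqrt T(\Phi_n-u\,dx)$. At frequency $\xi$ the circulation changes its variance by a relative amount of order $|\xi|^{-2}$, and $\sum|\xi|^{-4}$ converges exactly for $d\le3$. This mechanism is known for Matérn fields from Zhang [20], Anderes [1] and Bolin & Kirchner [3], and it underlies the second result. It cannot prove the first, which is our main theorem, because a weak limit does not control tests that use the fine structure of the sample. For small $\Delta$ the points trace out the path, and a test may try to link them up again. Comparison with independent data fails as well, since these can be distinguished from a high-frequency sample.

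With ordered data, nonparametric estimation has been studied by Gobet, Hoffmann & Reiß [9] and Nickl & Ray [14], among many others. The ambiguity of the drift given a stationary density is discussed by Weinreb et al. [21]. Schwank & Drton [17] address it by structural assumptions, while Guan et al. [10] use transient marginals of gradient systems. Huang & Schneider [12] and Tran, Tran & Nguyen [19] treat linear dynamics without time information. Han & Niles-Weed [11] proved contiguity between randomly permuted independent observations and an i.i.d. sample. The effect of $v$ on asymptotic variances is known from Hwang, Normand & Wu [13] and Duncan, Lelièvre & Pavliotis [6]. We are not aware of an earlier contiguity result for unordered high-frequency samples or for occupation measures of multidimensional diffusions.

We show that the score, whose variance is of order $T$, has bounded variance after conditioning on $\Phi_n$. Two rearrangements that preserve $\Phi_n$ are used. One is the exchange of path segments with the same end points, familiar from Diaconis & Freedman [5]. The other is the reversal of a loop; see Werner [22] for related rewiring operations. Both need double points, which Brownian paths have exactly for $d\le3$ [8].

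Section 2 collects bounds on transition densities. Section 3 proves a general estimate for conditional expectations given $\Phi_n$, which is applied to the drift in Section 4. The estimator is analyzed in Section 5, and Section 6 contains conclusions.

## 2. Fokker-Planck equation

Let $\pi=u\,dx$. We connect the model to its reversible counterpart through the generators
$$L_\theta=L_0+\theta B,\qquad L_0f=\frac{\operatorname{div}(uA\nabla f)}{2u},\qquad B=v\cdot\nabla,\qquad|\theta|\le1 .$$
Equation (1) corresponds to $\theta=1$. In $L^2(\pi)$ the operator $L_0$ is symmetric and $B$ is antisymmetric. Hence $\pi$ is invariant for all $\theta$, and time reversal maps $\theta$ to $-\theta$.

Let $\mathbb P_\theta$ be the law of the stationary process $(X_t)_{t\in\mathbb R}$. Its transition density with respect to $\pi$ is $k^\theta_t(x,y)=k^{-\theta}_t(y,x)$. We often omit $\theta$. Constants $C$ depend only on $\mu$ and $\sigma$, and constants $C_p$ also on $p$. Distances are taken on the torus.

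For $0<t\le100$ we have
$$C^{-1}t^{-d/2}e^{-C|x-y|^2/t}\le k_t(x,y)\le Ct^{-d/2}e^{-|x-y|^2/(Ct)}, \tag{3}$$
$$|\nabla_x\ln k_t(x,y)|+|\nabla_y\ln k_t(x,y)|\le Ct^{-1/2}\bigl(1+|x-y|/\sqrt t\bigr). \tag{4}$$
On $\mathbb R^d$ these are the estimates of Aronson [2] and Sheu [18]. They pass to the torus by periodization. In the case of (4), the translates at distance more than a large multiple of $|x-y|+\sqrt t$ are absorbed by the lower bound in (3), and the bound in $y$ follows by time reversal. Doeblin's argument gives
$$\|k_t-1\|_\infty\le Ce^{-t/C},\qquad t\ge1. \tag{5}$$

We will often use the following consequence, which we call *decoupling*. Take at most four time intervals separated by gaps of length at least one. The joint law of $X$ on these intervals is at most $C$ times the law of independent stationary copies, one for each interval.

**Lemma 1.** *Let $s,t>0$ with $s+t\le1$, and let $\eta=\min(s,t)$. The bridge density $\beta(z)=k_s(y,z)k_t(z,y')/k_{s+t}(y,y')$ satisfies*
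$$\beta(z)\le C\eta^{-d/2}\Lambda^d,\qquad \Lambda=1+|y-z|/\sqrt s+|z-y'|/\sqrt t .$$

*Proof.* On the ball of radius $\sqrt\eta/(2\Lambda)$ around $z$, (4) gives $|\nabla\ln\beta|\le C\Lambda/\sqrt\eta$. So $\beta\ge\beta(z)/C$ on this ball. The claim follows from $\int\beta\,d\pi=1$. ∎

## 3. General estimates for unordered path data

In this section we use the following setting.

- We assume $d\le3$ and $\Delta\le1$. Expectations and norms $\|\cdot\|_p$ refer to $\mathbb P_\theta$, and all bounds are uniform in $\theta$. Exponents $p$ are integers.
- By stationarity we may take $Y_l=X_{(l-1/2)\Delta}$, $l\in\mathbb Z$. Then $\Phi_n$ consists of the observations in $[0,T]$. The open intervals between consecutive observation times are called *sampling intervals*.
- We write $\Pi\psi=\mathbb E[\psi\mid\Phi_n]$ and $\langle\psi\rangle=\mathbb E[\psi\mid(Y_l)_{l\in\mathbb Z}]$.
- $\mathcal F_{\le a}$ and $\mathcal F_{\ge a}$ are generated by the path before and after time $a$. A *cylinder function* is a continuous function of finitely many values of $X$.

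### A moment inequality

Call time intervals $V_1,\dots,V_M$ *regular* if their lengths are at most $200$ and their left end points increase in steps of at least one.

**Lemma 2.** *Let $X,X'$ be independent stationary copies, and let $(V_I)$, $(V'_J)$ be regular. For $I,J\le M$ let $g_{IJ}$ be a function of $X|_{V_I}$ and $X'|_{V'_J}$ which has mean zero in either copy when the other is fixed. Then for $p\ge2$*
$$\Bigl\|\sum g_{IJ}\Bigr\|_p\le CpM\max\|g_{IJ}\|_2+C_pM^{1/2+1/p}\max\|g_{IJ}\|_p .$$

*Proof.* For Hilbert space valued martingale differences $d_I$ with filtration $(\mathcal G_I)$, Pinelis [15, Theorem 4.1] gives
$$\Bigl\|\sum d_I\Bigr\|_p\le C\sqrt p\,\Bigl\|\Bigl(\sum\mathbb E[|d_I|^2\mid\mathcal G_{I-1}]\Bigr)^{1/2}\Bigr\|_p+Cp\,\bigl\|\max|d_I|\bigr\|_p .$$
We first deduce that centered Hilbert space valued functions $g_I$ of $X|_{V_I}$ satisfy
$$\Bigl\|\sum g_I\Bigr\|_p\le C\sqrt p\Bigl(\sum\|g_I\|_2^2\Bigr)^{1/2}+Cp\Bigl(\sum\|g_I\|_p^p\Bigr)^{1/p}. \tag{6}$$

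After splitting the indices into residue classes, the intervals are separated by gaps of at least one. Continue them in this way to $I\le0$, and let $\mathcal G_I$ be generated by the path up to the end of $V_I$. Then $g_I=\sum_{j\ge0}d_{I,j}$ with
$$d_{I,j}=\mathbb E[g_I\mid\mathcal G_{I-j}]-\mathbb E[g_I\mid\mathcal G_{I-j-1}].$$
By (5), the conditional variance of $d_{I,0}$ is at most $C\|g_I\|_2^2$, and $|d_{I,j}|\le Ce^{-j/C}\|g_I\|_2$ for $j\ge1$. Applying the martingale inequality for each $j$ and summing proves (6).

Now apply (6) to the sum over $J$, conditionally on $X$. This gives
$$\Bigl\|\sum g_{IJ}\Bigr\|_p\le C\sqrt p\,\Bigl\|\sum_I\mathbf g_I\Bigr\|_p+Cp\Bigl(\sum_J\Bigl\|\sum_Ig_{IJ}\Bigr\|_p^p\Bigr)^{1/p}.$$
Here $\mathbf g_I=(g_{IJ})_J$ is regarded as a function of $X$ with values in $L^2(\mathbb P_\theta)^M$. It satisfies $\|\mathbf g_I\|_q\le M^{1/2}\max\|g_{IJ}\|_q$ for $q\ge2$. A second application of (6) to both terms finishes the proof. ∎

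### Intersection weights

If $a$ is not an observation time, let $\beta_a$ be the conditional $\pi$-density of $X_a$ given $(Y_l)$. It is a bridge density as in Lemma 1, and $\mathbb E\beta_a(z)=1$. For $a,b$ in different sampling intervals and a cylinder function $\psi$ put
$$\langle\psi\delta_{ab}\rangle=\int\beta_a(z)\beta_b(z)\,\mathbb E[\psi\mid(Y_l),X_a=X_b=z]\,\pi(dz),\qquad\alpha_{ab}=\langle\delta_{ab}\rangle .$$
The expectation of $\langle\psi\delta_{ab}\rangle$ is the integral of $\psi$ against a finite measure $\delta_{ab}\mathbb P_\theta$. This measure is given by the usual product of transition densities, with the variables at times $a$ and $b$ identified and integrated only once. We use the same notation when $a$ and $b$ refer to two independent copies. In that case $\alpha_{ab}$ has mean one in either copy when the other is fixed.

A *cutting scheme* is a partition of a lattice $a_0+\Delta\mathbb Z$ into consecutive blocks $J_k$ of $r$ points. Its scale is $\tau=r\Delta$. We admit two types, each with a parameter $\lambda\ge\tau^{-3/2}$:

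- (I) $a_0=0$, $\tau\le20$ and $\lambda=\tau^{-3/2}$.
- (II) $r=1$, $a_0\in(0,\Delta)\setminus\{\Delta/2\}$ and $\lambda=|a_0-\Delta/2|^{-3/2}$.

**Lemma 3.** *For two independent copies, $\bar\alpha=r^{-2}\sum_{a\in J_k,b\in J_l}\alpha_{ab}$ satisfies $\mathbb E\bar\alpha^p\le C_p\lambda^{p-1}$ for all $p\ge1$.*

*Proof.* For type II, Jensen's inequality gives $\mathbb E\alpha_{ab}^p\le\mathbb E\int\beta_a^p\beta_b\,d\pi=\mathbb E\beta_a(X_a)^{p-1}$. Lemma 1 and (3) give the claim.

For type I and $\mathbf a\in J_k^p$, put $H_{\mathbf a}(z_1,\dots,z_p)=\mathbb E\prod_i\beta_{a_i}(z_i)$. By independence and stationarity,
$$\mathbb E\bar\alpha^p=r^{-2p}\Bigl\|\sum_{\mathbf a}H_{\mathbf a}\Bigr\|^2_{L^2(\pi^{\otimes p})}.$$
This is a discrete form of Le Gall's moment formula for intersection local times, see [4]. At the cost of a factor $p!^2$ we may restrict the sum to $a_1\le\dots\le a_p$.

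By Lemma 1 and (3), a midpoint bridge satisfies, for $j\le p$,
$$k_\Delta(y,y')\beta(z)^j\le C_p\Delta^{-d(j+1)/2}\exp\Bigl(-\frac{|y-z|^2+|z-y'|^2}{C_p\Delta}\Bigr).$$
Let $\gamma_t$ be the heat kernel of the flat torus at time $C't$, where $C'=C'(p)$ is large. Taking the geometric mean over $z_1,\dots,z_j$ yields
$$k_\Delta(y,y')\prod_{i\le j}\beta(z_i)\le C_p\,\gamma_\Delta(y-z_1)\gamma_\Delta(z_1-z_2)\cdots\gamma_\Delta(z_j-y').$$
Use this on each sampling interval containing some $a_i$, and use $k_t\le C_p\gamma_t$ between these intervals. Convolution gives
$$H_{\mathbf a}(z)\le C_p\prod_{i<p}\gamma_{a_{i+1}-a_i+\Delta}(z_i-z_{i+1}).$$
As $d\le3$, we have $\|\gamma_t\|_{L^2}\le Ct^{-3/4}$ for $t\le20$. The norm of the sum is therefore at most
$$C_p\,r\Bigl(\sum_{j=1}^r(j\Delta)^{-3/4}\Bigr)^{p-1}\le C_p\,r^p\tau^{-3(p-1)/4}.\qquad∎$$

We use the lemma in the following form. Let $w=r^{-2}\sum_{a\in J_k,b\in J_l}\int\beta_a\beta_bG_{ab}\,d\pi$ with random functions $G_{ab}(z)$. Hölder's inequality gives
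$$|w|^p\le\bar\alpha^{p-1/2}\Bigl(r^{-2}\sum\int\beta_a\beta_b|G_{ab}|^{2p}d\pi\Bigr)^{1/2}.$$
Hence, by the Cauchy-Schwarz inequality,
$$\|w\|_p\le C_p\lambda^{1-1/p}\max_{a,b}\Bigl(\mathbb E\int\beta_a\beta_b|G_{ab}|^{2p}\,d\pi\Bigr)^{1/(2p)}. \tag{7}$$

### Exchange of path segments

**Proposition 4.** *Let $T\ge10^4$ and fix a cutting scheme. Let $\psi_k$ be cylinder functions depending only on times within distance $2\tau$ of $J_k$, with $\psi_k=0$ unless $J_k\subset[0,T]$. Assume that*
$$\mathbb E[\psi_k\mid\mathcal F_{\le a}]=\mathbb E[\psi_k\mid\mathcal F_{\ge a}]=0\qquad\text{for all }a\in J_k, \tag{8}$$
*and put $\varepsilon_p=\max_k\|\psi_k\|_p$. Then*
$$\Bigl\|\Pi\sum\psi_k\Bigr\|_2\le C\lambda^{1/2}\varepsilon_4, \tag{9}$$
$$\Bigl\|\Pi\sum\psi_k\Bigr\|_p\le Cp\lambda^{1/2}\varepsilon_4+C_p\tau^{-1}\lambda\,\varepsilon_{2p}T^{-1/4},\qquad p\ge4. \tag{10}$$

*Proof.* **1) An identity.** Let $\ell=T/100$. After splitting the sum into at most $200$ parts, we may assume that all relevant $J_k$ lie in $U_0=[t_0,t_0+\ell]\subset[0,T]$. The assumptions are invariant under time reversal, so we may take $t_0\le T/2$. Put $U_i=U_0+10i\ell$ for $i=1,2,3$. Let $\mathcal B$ be the union of the blocks $J_l\subset U_2$, and let $\mathcal C=U_1\cap\Delta\mathbb Z$ and $\mathcal E=U_3\cap\Delta\mathbb Z$.

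Take $a\in J_k$, $c\in\mathcal C$, $b\in\mathcal B$ and $e\in\mathcal E$, so that $a<c<b<e$. In a path with $X_a=X_b$ and $X_c=X_e$, exchange the segments $[a,c]$ and $[b,e]$. All segments move by multiples of $\Delta$, so $\Phi_n$ does not change. Neither does the product of transition densities. The new path has $X_a=X_{b'}$ and $X_{c'}=X_e$, where
$$c'=a+e-b,\qquad b'=a+e-c .$$
Let $\psi_k^{ab'}$ denote $\psi_k$ evaluated on the path which follows $X$ up to time $a$ and continues with $X$ from time $b'$. Given the observations, different sampling intervals are independent. The exchange therefore shows that
$$\Pi\bigl[\langle\psi_k\delta_{ab}\rangle\alpha_{ce}\bigr]=\Pi\bigl[\langle\psi_k^{ab'}\delta_{ab'}\rangle\alpha_{c'e}\bigr]. \tag{11}$$

Define
$$S_0=\sum_k\langle\psi_k\rangle,\qquad S_1=\frac1{r|\mathcal B|}\sum_k\sum_{a\in J_k,\,b\in\mathcal B}\bigl(\langle\psi_k\delta_{ab}\rangle-\langle\psi_k\rangle\bigr),\qquad N=\frac1{|\mathcal C||\mathcal E|}\sum_{c,e}\alpha_{ce},$$
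$$S_2^{c'e}=\frac1{r|\mathcal B|}\sum_k\sum_{a\in J_k,\,b'}\langle\psi_k^{ab'}\delta_{ab'}\rangle,\qquad R=\frac1{|\mathcal C||\mathcal E|}\sum_{c',e}\alpha_{c'e}S_2^{c'e}.$$
In $S_2^{c'e}$ the sum is restricted by $a+e-c'\in\mathcal B$ and $a+e-b'\in\mathcal C$. Averaging (11) over $a,b,c,e$ and summing over $k$ gives $\Pi[(S_0+S_1)N]=\Pi R$. Thus
$$\Pi\sum\psi_k=\Pi\bigl[R-S_1N-S_0(N-1)\bigr]. \tag{12}$$

It suffices to bound the bracket. The times $c'$ and $b'$ lie within distance $\ell$ of $U_1$ and $U_2$, respectively. So the bracket only involves observations in the $2\ell$-neighborhoods of the four intervals $U_i$. By decoupling we may assume that these come from four independent copies. Then $S_0$, $S_1$ and all $S_2^{c'e}$ are independent of the weights $\alpha_{ce}$ and $\alpha_{c'e}$.

**2) Bounds for $S_1$ and $S_2^{c'e}$.** Both have the form $(r/|\mathcal B|)\sum_{k,l}w_{kl}$, where $r/|\mathcal B|\le C\tau/T$. Here $w_{kl}$ is $r^{-2}$ times the sum of the terms with first time in $J_k$ and second time in $J_l$. For independent copies,
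$$\mathbb E\langle|\psi_k|^q\delta_{ab}\rangle=\mathbb E\langle|\psi_k^{ab}|^q\delta_{ab}\rangle=\mathbb E|\psi_k|^q .$$
So (7) and Jensen's inequality give
$$\|w_{kl}\|_p\le C_p\lambda^{1-1/p}\varepsilon_{2p}. \tag{13}$$

In the case of $S_2^{c'e}$, (8) shows that $w_{kl}$ has conditional mean zero given the first copy and the observations of the second copy before $J_l$. The same holds given the second copy and the observations of the first copy after $J_k$. Hence $w_{kl}$ and $w_{k'l'}$ are orthogonal unless $|k-k'|+|l-l'|\le C$.

In the case of $S_1$ we can write
$$w_{kl}=\frac1r\sum_{b\in J_l}\int(\beta_b-1)\,d\nu_k,\qquad\nu_k(dz)=\frac1r\sum_{a\in J_k}\bigl\langle\psi_k1_{\{X_a\in dz\}}\bigr\rangle .$$
This has mean zero in the second copy. By (8) it has conditional mean zero given the second copy and the observations of the first copy before $J_k$. We obtain orthogonality for $|k-k'|>C$. Moreover, $\nu_k$ has total variation at most $\langle|\psi_k|\rangle$. For lattice points $b<\tilde b$, the covariance of $\beta_b(z)$ and $\beta_{\tilde b}(\tilde z)$ is $k_{\tilde b-b}(z,\tilde z)-1$. By (3) and (5), $\|k_t-1\|_\infty\le Ct^{-3/2}$ for all $t>0$. Consequently
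$$|\mathbb Ew_{kl}w_{k'l'}|\le C\lambda\varepsilon_2^2\,|l-l'|^{-3/2}\qquad\text{for }|l-l'|\ge2 .$$

In both cases, a sum of the $w_{kl}$ over $M$ values of $k$ and $M$ values of $l$ therefore has $L^2$ norm at most $CM\lambda^{1/2}\varepsilon_4$. With $M\le CT/\tau$, this bounds $\|S_1\|_2$ and $\|S_2^{c'e}\|_2$ by the right hand side of (9).

Next group both indices into runs $I,J$ of length $\lceil1/\tau\rceil$, and set $g_{IJ}=\tau\sum_{k\in I,l\in J}w_{kl}$. Then $\|g_{IJ}\|_2\le C\lambda^{1/2}\varepsilon_4$, and (13) gives $\|g_{IJ}\|_p\le C_p\tau^{-1}\lambda\varepsilon_{2p}$. Lemma 2 with $M\le CT$ bounds $\|S_1\|_p$ and $\|S_2^{c'e}\|_p$ by the right hand side of (10).

**3) The remaining factors.** Group the terms $\Delta^2(\alpha_{ce}-1)$ into runs of length $\lceil1/\Delta\rceil$. Lemmas 2 and 3 give $\|N-1\|_p\le C_p/T$. In the same way, $N'=(|\mathcal C||\mathcal E|)^{-1}\sum_{c',e}\alpha_{c'e}$, summed over all lattice points $c'$ within distance $\ell$ of $U_1$, satisfies $\|N'\|_p\le C+C_p/T$. By independence and Minkowski's inequality,
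$$\|S_1N\|_p=\|S_1\|_p\|N\|_p,\qquad\|R\|_p\le\|N'\|_p\max_{c',e}\|S_2^{c'e}\|_p .$$
Finally, along residue classes of a fixed modulus the $\psi_k$ are martingale differences. Burkholder's inequality gives $\|S_0\|_p\le C_p(T/\tau)^{1/2}\varepsilon_p$, and hence $\|S_0(N-1)\|_p\le C_p\lambda^{1/2}\varepsilon_pT^{-1/2}$. Inserting these bounds in (12) proves (9) and (10). ∎

## 4. Non-identifiability of the drift for $d\le3$

Two sequences of probability measures $(P_j)$ and $(Q_j)$ are *mutually contiguous* if $P_j(E_j)\to0$ is equivalent to $Q_j(E_j)\to0$ for every sequence of events $E_j$.

**Theorem 5.** *Let $d\le3$ and consider two models (1) with the same $u$ and $A$. For every sequence of sample sizes $n_j$ and spacings $\Delta_j>0$, the laws of $\Phi_{n_j}$ in the two models are mutually contiguous. The same holds for the occupation measures $T_j^{-1}\int_0^{T_j}\delta_{X_t}\,dt$, for every sequence $T_j>0$.*

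In particular, there is no consistent test of reversibility. Every estimator of the drift which is based on $\Phi_n$ and is consistent for reversible models converges in probability to $\mu-v$ when the true drift is $\mu$.

### The score of the unordered sample

Let $\Delta\le1$ and $Z_l=X_{l\Delta}$. We call $\omega_l=(Z_{l-1},Y_l,Z_l)$ the $l$-th *cell*. Its density with respect to $\pi^{\otimes3}$ is $K_\theta(z,y,z')=k^\theta_{\Delta/2}(z,y)k^\theta_{\Delta/2}(y,z')$. Put
$$q_l=\partial_\theta\ln K_\theta(\omega_l),\qquad o_l=q_l|_{\theta=0},\qquad\rho_l=K_0(\omega_l)/K_\theta(\omega_l).$$
The score of $\Phi_n$ with respect to $\theta$ is $\Pi\sum_{l=1}^nq_l$. Reversing a cell preserves $K_0$ and changes the sign of $o_l$. Moreover $\mathbb E_0[o_l\mid Z_{l-1}]=\mathbb E_0[o_l\mid Z_l]=0$.

For an interval $I$ of cells write $\rho_I=\prod_{l\in I}\rho_l$ and $o_I=\sum_{l\in I}o_l$. By Girsanov's theorem, $q_l$ is the conditional expectation, given the cells, of $\int(\sigma^{-1}v)(X_t)\cdot dW_t$ over the $l$-th cell. Likewise $\rho_I$ and $1/\rho_I$ are conditional expectations of Girsanov densities, under $\mathbb P_\theta$ and $\mathbb P_0$ respectively. As $\sigma^{-1}v$ is bounded, we obtain under $\mathbb P_\theta$
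$$\|\rho_I-1\|_p+\|o_I\|_p\le C_p(|I|\Delta)^{1/2}\qquad\text{for }|I|\Delta\le100. \tag{14}$$

**Proposition 6.** *Let $d\le3$, $\Delta\le1$ and $T\ge10^4$. Then $\Pi\sum_{l=1}^nq_l=R'+R''$, where, uniformly in $|\theta|\le1$,*
$$\|R'\|_p\le Cp+C_pT^{-1/8}\quad(p\ge4),\qquad\|R''\|_2\le C\bigl(\Delta^{1/4}+T^{-1/48}\bigr).$$
*In particular, the Fisher information of $\Phi_n$ about $\theta$ is bounded independently of $n$ and $\Delta$.*

The score does not satisfy (8). We will subtract a sum over loops which is annihilated by $\Pi$, and split the difference into terms that do satisfy (8).

*Proof.* **1) Reversal of loops.** Let $m=\lceil1/\Delta\rceil$. Call a triple of integers $(h,i,j)$ *admissible* if $m\le i,j<2m$ and the times
$$a=(h-i)\Delta,\qquad b=(h+m+j)\Delta$$
lie in $[100,T-100]$. Let $M_h$ be the interval of cells $(h,h+m]$. Define
$$F_{hij}=\frac{\rho_{(h-i,\,h+m+j]}\;o_{M_h}}{k^0_{i\Delta}(X_a,Z_h)\,k^0_{j\Delta}(Z_{h+m},X_b)},\qquad\Psi_{hij}=\int\beta_a(z)\beta_b(z)\,F_{hij}\big|_{X_a=X_b=z}\,\pi(dz).$$

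Multiplying out the densities gives the following description of the signed measure $F_{hij}\delta_{ab}\mathbb P_\theta$ on the cells.

- The point $z=X_a=X_b$ has law $\pi$. The parts before $a$ and after $b$ are the past and the future of a $\theta$-chain at $z$.
- Independently of these, the cells in $M_h$ have the signed law $o_{M_h}\mathbb P_0$.
- The two remaining parts are bridges of the reversible chain, from $z$ to $Z_h$ and from $Z_{h+m}$ to $z$.

The measure $\Psi_{hij}\mathbb P_\theta$ arises from this one by redrawing $X_a$ and $X_b$ from $\beta_a$ and $\beta_b$. This affects neither the observations nor the cells in $M_h$.

Reversing the loop $[a,b]$ preserves $\Phi_n$. It maps the signed measure for $(h,i,j)$ to minus the one for $(h-i+j,j,i)$, which is also admissible. Therefore
$$\Psi:=m^{-3}\sum_{\text{admissible}}\Psi_{hij}\qquad\text{satisfies}\qquad\Pi\Psi=0 .$$
Let $c_l\in[0,1]$ be $m^{-3}$ times the number of admissible triples with $l\in M_h$, and put $G=\Psi-\sum c_l\rho_lo_l$. Then
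$$\Pi\sum_{l=1}^nq_l=\Pi\sum_{l=1}^n(1-c_l)q_l-\Pi G+\Pi\sum_lc_l(q_l-\rho_lo_l). \tag{15}$$
We have $c_l=1$ except within a bounded time of $0$ and $T$. So the first term is a conditional expectation of a stochastic integral with bounded quadratic variation. Its $L^p$ norm is at most $C\sqrt p$, and we put it into $R'$.

**2) Local projections of $G$.** For an interval $I$ of cells let $f_I=\mathbb E[G\mid I]$, where we condition on the cells in $I$. We claim that
$$f_I=0\ \text{ if }|I|=1,\qquad\|f_I\|_p\le C_p|I|\Delta\ \text{ for all }I. \tag{16}$$
Write $G=m^{-1}\sum_hG_h$ with
$$G_h=m^{-2}\sum_{i,j}\Bigl(\Psi_{hij}-\sum_{l\in M_h}\rho_lo_l\Bigr),$$
summed over admissible triples.

First we show $\|G_h\|_p\le C_p$. The denominators of $F_{hij}$ are bounded below by (3). Under $\delta_{ab}\mathbb P_\theta$ each of the three parts of the loop has a law bounded by $C$ times its stationary law, because the rest of the loop lasts at least one unit of time. Hence (14) and Hölder's inequality bound all moments of $F_{hij}$ under this measure. Decoupling and (7) with $r=m$ now bound the average of the $\Psi_{hij}$. The other term is bounded by (14), since $\|(\rho_l-1)o_l\|_p\le C_p\Delta$.

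Both end point marginals of $o_{M_h}\mathbb P_0$ vanish. The description in step 1 therefore gives
$$\mathbb E[G_h\mid\mathcal F_{\le h\Delta}]=\mathbb E[G_h\mid\mathcal F_{\ge(h+m)\Delta}]=0. \tag{17}$$
So $G_h$ contributes to $f_I$ only if $M_h$ meets $I$. There are at most $m$ values of $h$ with $I\subset M_h$. For these, the same description shows that $\mathbb E[G_h\mid I]$ is a factor in $[0,1]$ times
$$\rho_Io_I-\sum_{l\in I}\rho_lo_l=(\rho_I-1)o_I-\sum_{l\in I}(\rho_l-1)o_l .$$
This vanishes for $|I|=1$, and its $L^p$ norm is at most $C_p|I|\Delta$ by (14). There are at most $2(|I|-1)$ other values of $h$ for which $M_h$ meets $I$. Each contributes at most $C_p/m$ to $\|f_I\|_p$. This proves (16).

**3) Decomposition into time scales.** For three consecutive intervals of cells put
$$D(I,I',I'')=f_{I\cup I'\cup I''}-f_{I\cup I'}-f_{I'\cup I''}+f_{I'} .$$
By the Markov property, this has conditional mean zero given the path up to the end of $I'$, and also given the path from the beginning of $I'$. It thus satisfies (8) at all times covered by $I'$.

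Let $r$ be a power of two, let $I_k$ be the interval of cells $(kr,(k+1)r]$, and set
$$G^{(r)}=\sum_k\bigl(f_{I_k\cup I_{k+1}}-f_{I_k}\bigr).$$
Cancelling terms gives
$$G^{(2r)}-G^{(r)}=\sum_k\Bigl[D(I_{2k},I_{2k+1},I_{2k+2})+D(I_{2k}\cup I_{2k+1},I_{2k+2},I_{2k+3})\Bigr]. \tag{18}$$

Let $r_*$ be the least power of two with $r_*\ge5m$, so that $r_*\Delta<20$. Each $G_h$ depends on at most $5m$ consecutive cells. For $r=r_*$ these lie in some $I_k\cup I_{k+1}$. By (17), the contribution of $G_h$ to $mG^{(r_*)}$ is
$$G_h+\bigl(\mathbb E[G_h\mid I_{k-1}\cup I_k]-\mathbb E[G_h\mid I_k]\bigr)+\bigl(\mathbb E[G_h\mid I_{k+1}\cup I_{k+2}]-\mathbb E[G_h\mid I_{k+1}]\bigr).$$
Both differences vanish by the Markov property. Hence $G^{(r_*)}=G$.

At the other end, (16) gives $G^{(1)}=\sum_lf_{\{l,l+1\}}$ and shows that $f_{\{l,l+1\}}$ satisfies (8) at $a=l\Delta$. By (9), $\|\Pi G^{(1)}\|_2\le C\Delta^{1/4}$. We put this term into $R''$.

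In (18) every $I_k$ occurs once as a middle interval. For $r<r_*$, Proposition 4 applies with the type I scheme $J_k=\{(kr+i)\Delta:0\le i<r\}$. The margin of $100$ in step 1 ensures $J_k\subset[0,T]$ for all nonzero terms, and (16) gives $\varepsilon_p\le C_p\tau$. Therefore
$$\|\Pi(G^{(2r)}-G^{(r)})\|_2\le C\tau^{1/4},\qquad\|\Pi(G^{(2r)}-G^{(r)})\|_p\le Cp\,\tau^{1/4}+C_p\tau^{-3/2}T^{-1/4}.$$
We put the scales $\tau\ge T^{-1/12}$ into $R'$ and the others into $R''$. Summing the geometric series gives the asserted bounds for these terms.

**4) Times within one cell.** It remains to show that the last term of (15) has $L^2$ norm at most $C\Delta^{1/4}$. We have
$$q_1-\rho_1o_1=K_\theta(\omega_1)^{-1}\int_0^\theta\partial_\vartheta^2K_\vartheta(\omega_1)\,d\vartheta .$$
For $0<s<t<\Delta$, let $s_-$ be the last of the times $0,\Delta/2$ before $s$. Let $t_+$ be the first of the times $\Delta/2,\Delta$ after $t$. Apply Duhamel's formula twice, and use the antisymmetry of $B$ at the earlier time. This yields
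$$\partial^2_\vartheta K_\vartheta(\omega_1)=2K_\vartheta(\omega_1)\iint_{0<s<t<\Delta}\mathbb E_\vartheta[\zeta^-_s\zeta^+_t\mid\omega_1]\,ds\,dt,$$
where
$$\zeta^-_s=-v(X_s)\cdot\nabla_y\ln k^\vartheta_{s-s_-}(X_{s_-},X_s),\qquad\zeta^+_t=v(X_t)\cdot\nabla_x\ln k^\vartheta_{t_+-t}(X_t,X_{t_+}).$$
The density $k^\vartheta$ integrates to one in either variable. Hence $\mathbb E_\vartheta[\zeta^-_s\mid\mathcal F_{\ge s}]=\mathbb E_\vartheta[\zeta^+_t\mid\mathcal F_{\le t}]=0$.

Put $a_0=(s+t)/2$. Let $\psi$ be $\zeta^-_s\zeta^+_t$ times the likelihood ratio of $\mathbb P_\vartheta$ to $\mathbb P_\theta$ for the values at the times $0,\Delta/2,\Delta,s,a_0,t$. Then $\psi$ satisfies (8) at $a_0$, and
$$q_1-\rho_1o_1=2\int_0^\theta\iint\mathbb E_\theta[\psi\mid\omega_1]\,ds\,dt\,d\vartheta .$$
By (3), (4) and Girsanov's theorem, $\|\psi\|_4\le C(s-s_-)^{-1/2}(t_+-t)^{-1/2}$.

Shift $\psi$ to the $l$-th cell, multiply it by $c_l$, and apply (9) with a scheme of type II. Minkowski's inequality gives
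$$\Bigl\|\Pi\sum c_l(q_l-\rho_lo_l)\Bigr\|_2\le C\iint_{0<s<t<\Delta}\frac{ds\,dt}{(s-s_-)^{1/2}(t_+-t)^{1/2}|s+t-\Delta|^{3/4}} .$$
By scaling, the integral equals $\Delta^{1/4}$ times its value for $\Delta=1$. That value is finite, because the integral over $t$ is at most $C(s-s_-)^{-1/2}\operatorname{dist}(s,\{0,1/2\})^{-1/4}$. ∎

### Proof of Theorem 5

It suffices to compare $\theta=1$ with $\theta=0$, since both models have the same reversible counterpart. Passing to subsequences, we may assume that one of the following cases holds.

**1) $n_j\Delta_j$ is bounded.** The Girsanov densities are bounded in $L^2$ in both directions, so even the laws of the paths are mutually contiguous.

**2) $n_j\Delta_j\to\infty$ and $\Delta_j\to0$.** Let $f_j(\theta)=\mathbb P_\theta(\Phi_{n_j}\in E_j)$. For fixed $p\ge4$, Proposition 6 and Hölder's inequality give, uniformly in $\theta$,
$$|f_j'|\le(Cp+o(1))f_j^{1-1/p}+o(1). \tag{19}$$
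For each $\epsilon>0$ the derivative of $(f_j+\epsilon)^{1/p}$ is thus bounded by $C+o(1)$. If $f_j(\theta_0)\to0$, it follows that
$$\limsup_jf_j(\theta)\le(C|\theta-\theta_0|)^p .$$
The constant $C$ does not depend on $p$. Letting $p\to\infty$ gives $f_j(\theta)\to0$ whenever $|\theta-\theta_0|<1/C$. Finitely many such steps lead from $0$ to $1$, and from $1$ to $0$.

**3) $\inf_j\Delta_j>0$.** This case is much simpler, because $k_\Delta$ lies between two positive constants and a comparison with independent data is possible. We include the argument for completeness.

For either model put $\dot k=k_\Delta-1$, and consider the stationary chains with transition densities $1+\vartheta\dot k$, $0\le\vartheta\le1$. With $w_a=(1+\vartheta\dot k(Y_a,Y_{a+1}))^{-1}$, the score is $\sum_{a<n}\dot k(Y_a,Y_{a+1})w_a$. We may assume $n\ge4$. By time reversal it suffices to treat the terms with $a\le n/2$.

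For $a<b<n$, weighting by $w_aw_b$ cuts the chain into three independent pieces. Exchanging the last two preserves $\Phi_n$ and replaces $b$ by $a+n-b$. So the $a$-th term of the score has the same image under $\Pi$ as the average over $b\in(a,n)$ of
$$D_{ab}=w_a\bigl[\dot k(Y_a,Y_{b+1})w_b-\dot k(Y_a,Y_{a+1})(w_b-1)\bigr].$$
These variables are bounded. They have conditional mean zero given $Y_1,\dots,Y_b$, and also given $Y_{a+1},\dots,Y_n$.

Martingale differences satisfy $\|\sum d_i\|_p^2\le(p-1)\sum\|d_i\|_p^2$ for $p\ge2$, see Rio [16]. We apply this forwards in $b$ and backwards in $a$. Since the averaging weights are at most $4/n$, the score of $\Phi_n$ has $L^p$ norm at most $Cp$. Hence (19) holds along this family, and both models are mutually contiguous with independent sampling from $\pi$.

**Occupation measures.** Given Borel sets $E_j$, choose weakly continuous functions $g_j$ with values in $[0,1]$ which are within $1/j$ of $1_{E_j}$ in $L^1$ under both laws of the occupation measure. For fixed $j$ and $\Delta=T_j/n$, the measure $\Phi_n$ converges almost surely to the occupation measure as $n\to\infty$. For large $n_j$, the mean of $g_j(\Phi_{n_j})$ is therefore within $2/j$ of the probability of $E_j$ in both models. Contiguity applies equally to functions with values in $[0,1]$, so the claim follows from the discrete case. ∎

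## 5. Convergence of a periodogram estimator

Now let $d$ be arbitrary, and suppose that $\Delta=\Delta_n\to0$ and $T=n\Delta\to\infty$. Fix a real function $\varphi\in C^\infty(\mathbb T^d)$ and a continuous real function $\chi$ on the unit sphere. Constants may depend on both.

For $\xi\in2\pi\mathbb Z^d$ put $f_\xi(x)=\varphi(x)e^{i\xi\cdot x}$ and
$$I_\xi=T\Bigl|\int f_\xi\,(d\Phi_n-u\,dx)\Bigr|^2,\qquad V_\xi=-2\,(L_0^{-1}f_\xi,f_\xi)_{L^2(u\,dx)} .$$
Inverses of generators act on centered functions and are extended by zero on constants. The quantity $V_\xi$ depends only on $u$ and $A$. With $\epsilon_n=\Delta+1/T$ and $N=\epsilon_n^{-1/20}$, define the average
$$\mathcal M[g_\xi]=\frac{\sum|\xi|^{-d}\chi(\xi/|\xi|)\,g_\xi}{\sum|\xi|^{-d}},$$
where both sums run over $\sqrt N\le|\xi|\le N$. Let $de$ be the uniform probability measure on the sphere.

**Theorem 7.** *In every dimension we have, in probability,*
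$$\mathcal M\bigl[|\xi|^2I_\xi\bigr]\to4\iint\frac{\chi(e)\varphi^2}{e\cdot Ae}\,u\,dx\,de. \tag{20}$$
*If $d\ge4$, then also*
$$\mathcal M\bigl[|\xi|^4(V_\xi-I_\xi)\bigr]\to16\iint\frac{\chi(e)\varphi^2\,(v\cdot e)^2}{(e\cdot Ae)^3}\,u\,dx\,de. \tag{21}$$
*If $\Delta\le n^{-\kappa}$ for some $\kappa\in(0,1)$, then $u$ need not be known. Both limits persist if the centering in $I_\xi$ is omitted and $V_\xi$ is computed from the Fourier partial sum $\hat u$ of $\Phi_n$ over frequencies of modulus at most $T^{1/(4d)}$.*

*Proof.* **1) Means.** Let $G_\xi=\sqrt T\int f_\xi\,(d\Phi_n-u\,dx)$, and let $R(t)$ be the covariance of $f_\xi(X_0)$ and $f_{\xi'}(X_t)$. By the Poincaré inequality, the semigroups contract centered functions in $L^2(\pi)$ exponentially. For $|\xi|,|\xi'|\le N$ this gives $|R(t)|\le Ce^{-|t|/C}$ and $|R'(t)|\le CN^2e^{-|t|/C}$. Hence
$$\mathbb EG_\xi\overline{G_{\xi'}}=\Delta\sum_{|l|<n}\Bigl(1-\frac{|l|}n\Bigr)R(l\Delta)=(\Gamma f_\xi,f_{\xi'})+O(N^2\epsilon_n), \tag{22}$$
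where $\Gamma=-L_1^{-1}-L_{-1}^{-1}$.

The operator $\Gamma$ is a classical pseudodifferential operator of order $-2$ with principal symbol $4/(\xi\cdot A\xi)$. In the resolvent expansion the terms odd in $B$ cancel, so
$$\Gamma=-2L_0^{-1}-2L_0^{-1}BL_0^{-1}BL_0^{-1}$$
up to an operator of order $-6$. Thus $-2L_0^{-1}-\Gamma$ has order $-4$ and principal symbol $16(v\cdot\xi)^2/(\xi\cdot A\xi)^3$.

A classical operator $P$ of order $-\nu$ with principal symbol $p$ satisfies, for every $M$,
$$(Pf_\xi,f_\xi)=\int\varphi^2p(x,\xi)\,u\,dx+O(|\xi|^{-\nu-1}),\qquad|(Pf_\xi,f_{\xi'})|\le\frac{C_M|\xi|^{-\nu}}{(1+|\xi-\xi'|)^M}. \tag{23}$$
Since $N^6\epsilon_n\to0$, the expectations of the two statistics converge to the stated limits.

**2) Variances.** We have
$$\operatorname{Cov}(I_\xi,I_{\xi'})=|\mathbb EG_\xi\overline{G_{\xi'}}|^2+|\mathbb EG_\xi\overline{G_{-\xi'}}|^2+O(1/T).$$
The last term is a fourth cumulant. To bound it, split four times $t_1\le\dots\le t_4$ at their largest gap. By (5), the cumulant of bounded functions at these times is $O(e^{-(t_4-t_1)/C})$. Summation gives $T^{-2}\Delta^4\,O(n\Delta^{-3})=O(1/T)$.

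Let $\nu=2$ for (20) and $\nu=4$ for (21). By (22) and (23), the variance of the statistic is at most
$$\frac C{(\ln N)^2}\sum_{\sqrt N\le|\xi|\le N}|\xi|^{2\nu-2d-4}+CN^8\bigl(N^4\epsilon_n^2+\epsilon_n\bigr).$$
The exponent $2\nu-2d-4$ is at most $-d$ if $\nu=2$, or if $\nu=4$ and $d\ge4$. In these cases the variance is $O(1/\ln N)$.

**3) Unknown density.** If $\Delta\le n^{-\kappa}$, then $T^{\kappa/20}/C\le N\le T^{1/20}$. For $|\xi|\ge\sqrt N$, the integral $\int f_\xi u\,dx$ decays faster than every power of $T$. The centering is therefore negligible.

Each empirical Fourier coefficient has variance $O(1/T)$ and $u$ is smooth, so $\mathbb E\|\hat u-u\|_\infty=O(T^{-1/4})$. In particular, $\hat u$ is positive with probability tending to one. Moreover,
$$V_\xi=4\sup_g\frac{\bigl|\int f_\xi\bar gu\,dx-\int f_\xi u\,dx\int\bar gu\,dx\bigr|^2}{\int A\nabla g\cdot\nabla\bar g\;u\,dx},$$
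where $g\ne0$ is smooth with $\int g\,dx=0$. By the Poincaré inequality, $V_\xi$ is locally Lipschitz in $u\in L^\infty$, uniformly in $\xi$. Replacing $u$ by $\hat u$ thus changes the statistic in (21) by $O_{\mathbb P}(N^4T^{-1/4})=o_{\mathbb P}(1)$. ∎

We call two models *distinguishable* if there are tests based on $\Phi_n$ for which both error probabilities tend to zero.

**Corollary 8.** *Let $\Delta\to0$ and $n\Delta\to\infty$, and consider two models $(u,A,v)$ and $(\tilde u,\tilde A,\tilde v)$.*

1. *For $d\le3$ they are distinguishable if and only if $(u,A)\ne(\tilde u,\tilde A)$.*
2. *For $d\ge4$ they are distinguishable if $(u,A,vv^\top)\ne(\tilde u,\tilde A,\tilde v\tilde v^\top)$. If $\{v\ne0\}$ is connected, they are distinguishable if and only if they are neither equal nor time reversals of each other.*

*Proof.* If $u\ne\tilde u$, a sample mean distinguishes the models, since its variance is $O(1/T)$. Suppose $u=\tilde u$. As $\varphi$ and $\chi$ vary, the limits in (20) determine $A$. Given $A$, the limits in (21) determine $vv^\top$. This provides the tests. The converse in part 1 is Theorem 5.

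If $vv^\top=\tilde v\tilde v^\top$ and $\{v\neq0\}$ is connected, then $\tilde v=v$ or $\tilde v=-v$. For equal $u$ and $A$, the laws of $\Phi_n$ then coincide. ∎

**Remark.** For $n$ independent observations $\mathbb EI_\xi\le C\Delta$, so the statistic in (20) tends to zero. An unordered high-frequency sample is thus distinguishable from an independent one in every dimension.

## 6. Conclusions

In dimensions one to three, every method based on unordered observations of a stationary path shares the null directions of the Fokker-Planck operator $F$. Neither longer observation nor faster sampling, up to continuous recording, reveals the circulation. Its recovery requires time information or prior assumptions. From dimension four on, the fluctuations of the empirical measure identify the circulation up to a pointwise sign. At high frequency they identify the diffusion matrix in all dimensions.

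We have worked with smooth coefficients on the torus and have not treated reflecting boundaries or optimal rates for $d\ge4$. For $d\ge4$ we also leave open whether the relative signs of $v$ on different components of $\{v\ne0\}$ can be detected.
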